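# The Price of an Unknown Noise Distribution in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a $k$-armed bandit over $n$ rounds depends on the shape of the noise. It is of order $\sqrt{kn}$ for Gaussian noise and, up to logarithms, of order $k$ for uniform noise. We determine what is lost by a learner who knows only that the noise has a unimodal density. The best possible ratio between this learner's worst-case regret and that of an oracle who is given the density is $1+n^{1/6}/\sqrt k$, up to logarithmic factors. The price is therefore polynomial with few arms and disappears at about $n^{1/3}$ arms. No moment, symmetry, smoothness or scale assumption is needed. The same answer holds for linear bandits with at most $n$ actions, with $k$ the dimension.

## 1 Introduction

This paper asks whether a single bandit strategy can match, at a finite horizon, the strategies designed for each particular noise distribution. For unimodal noise we answer the question up to logarithmic factors, for every horizon and number of arms.

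There are $k\ge2$ arms with unknown locations $\mu_1,\dots,\mu_k$ and a known horizon $n\ge k$. In round $t$ the learner plays arm $A_t$ and observes $\mu_{A_t}+\xi_t$, where the $\xi_t$ are independent with a common density $f$. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret of a strategy $\pi$ is
$$R_n(\pi,\mu,f)=\mathbf E\Big[\sum_{t=1}^n\Delta_{A_t}\Big].$$
This is the usual regret whenever $f$ has a mean. Let
$$R_n(\pi,f)=\sup_{\mu\in[0,1]^k}R_n(\pi,\mu,f),\qquad R_n^*(f)=\inf_\pi R_n(\pi,f).$$
The second quantity is the minimax regret of an oracle who knows $f$. It will turn out to be governed by the Hellinger distance between shifts,
$$h(u)^2=\int\Big(\sqrt{f(x)}-\sqrt{f(x+u)}\Big)^2dx .$$

Table 1 lists some guarantees on the number of plays of a suboptimal arm. Rows 1 and 2 allow different noise on different arms, but depend on it through moments, which cannot tell uniform noise from Gaussian noise. Row 3 adapts to the family, but only asymptotically. For shifts of a Laplace density, Chan (2020) obtains logarithmic regret and notes that the efficient strategy of Lai and Robbins (1985) must be given the density.

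| | Assumption | Given to the learner | Plays at gap $\Delta$ |
|---|---|---|---|
| 1 | Variance at most $\sigma^2$ (Bubeck et al., 2013) | $\sigma$ | $1+\sigma^2/\Delta^2$ |
| 2 | Visible tails (Do and Nguyen, 2026) | visibility constants | $1+\sigma^2/\Delta^2$ |
| 3 | Exponential family (Chan, 2020; Baudry et al., 2020) | nothing | $1/\mathrm{KL}$, as $n\to\infty$ |
| 4 | Common unimodal noise (this paper) | $f$ | $h(\Delta)^{-2}$ |
| 5 | Common unimodal noise (this paper) | nothing | $h(\Delta)^{-12/5}$ |

**Table 1:** Guarantees up to constants and logarithms. The exponents in rows 4 and 5 are optimal.

**Assumption 1.** The density $f$ is unimodal: for some $x_0$ it is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$.

**Theorem 2.** *Let $\rho=1+n^{1/6}/\sqrt k$. There are universal constants $c,C>0$ such that for all $n\ge k\ge2$,*
$$\frac{c\,\rho}{\log^4 n}\ \le\ \inf_\pi\ \sup_{f\text{ unimodal}}\ \frac{R_n(\pi,f)}{R_n^*(f)}\ \le\ C\rho\log^4 n .$$

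The proof also shows that, up to logarithms, $R_n^*(f)$ equals
$$\Phi(f)=\sup_{0<\Delta\le1}\Delta\min\{n,\ k/h(\Delta)^2\}.$$
Table 2 gives examples. On all of them our algorithm is within $O(\log^4n)$ of the oracle for every $k$, so it does not pay the factor $\rho$ on familiar noise. Its actions are unchanged if the rewards are shifted or multiplied by a positive constant.

| Noise (unit scale) | $h(\Delta)^2$ | $\Phi(f)$ |
|---|---|---|
| Gaussian, Laplace, Cauchy | $\Delta^2$ | $\sqrt{kn}$ |
| Gamma with shape $\alpha\in(1,2)$ | $\Delta^\alpha$ | $n(k/n)^{1/\alpha}$ |
| Uniform, exponential | $\Delta$ | $k$ |

**Table 2:** Orders of magnitude.

The exponent in Theorem 2 has an informal explanation. Suppose $f$ is a staircase with $M$ small steps. The oracle knows where the steps are and uses them to get regret about $kM$. A learner needs about $M^3$ observations to find them. When $M\approx n^{1/3}$ they cannot be found in time, and the learner suffers $\sqrt{kn}$. The ratio is $n^{1/6}/\sqrt k$. The upper bound says that no unimodal density is substantially worse.

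The closest earlier work is on estimation. For a fixed regular density, not knowing it costs nothing asymptotically when estimating a shift (Stein, 1956; Beran, 1974). Gupta et al. (2023) give finite-sample guarantees for symmetric densities in terms of a smoothed Fisher information. Compton and Valiant (2025) study the Hellinger benchmark for one-sample location estimation. They nearly attain it for a known unimodal density and for unknown mixtures of symmetric log-concave densities with a common centre. They also show that it is unattainable for unknown symmetric unimodal densities. We borrow two of their ideas: comparing square roots of empirical probabilities, and using random step densities as hard examples. To our knowledge, matching bounds on the loss were not previously known, even for two arms.

**Contributions.** The upper bound (§2) rests on a class of test sets that is learned from one arm and serves for all arms. It remains useful even when $f$ cannot be estimated to accuracy $h(\Delta)$. The lower bound (§3) uses exchangeability to reduce the information in two samples to that in a single observation. Linear bandits are treated in Appendix B.

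**Additional notation.** Let $L=30\log n$. The letters $c,C$ denote positive universal constants whose values may change. The law with density $f$ is $F$, and $P^\theta$ is the translate of a measure $P$ by $\theta$. The number of plays of arm $i$ in the first $t$ rounds is $T_i(t)$. Since $h^2\le2$, we have $\Phi(f)\ge k/2$. The next fact is classical.

**Lemma 3.** *Under Assumption 1, $h(u)$ is continuous and nondecreasing in $|u|$.*

*Proof.* Translation is continuous in $L^2$. The sets $I_t=\{\sqrt f>t\}$ are nested intervals, and $h(u)^2=2-2\int_0^\infty\!\int_0^\infty|I_t\cap(I_{t'}-u)|\,dt\,dt'$. The integrand is nonincreasing in $u\ge0$, and $h$ is even. ∎

## 2 Algorithm and upper bound

The algorithm eliminates arms in phases, as in Auer and Ortner (2010). It compares arms by inverting a two-sample test over shifts (Lehmann, 1963). The test uses sets on which one density estimate exceeds a multiple of another, in the manner of Yatracos (1985).

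**A distance learned from data.** Take a training sample of $m\le n^2$ points from some translate of $F$. For each $b\in\{1,\dots,m\}$, cut the line at the order statistics of rank $b,2b,3b,\dots$, which gives cells that are open on the left and closed on the right. Give a bounded cell $I$ the height $b/(m|I|)$, and give the two unbounded cells height zero.

Let $g_b^-(x)$ and $g_b^+(x)$ be the heights of the cells immediately to the left and right of the cell containing $x$, or zero if there is no such cell. Where a density is monotone these approximately bracket it, as in the envelopes of Hengartner and Stark (1995). Let $\mathcal A$ consist of all sets
$$\{x\in J:\ g(x+a)\ge\lambda\,g'(x+a')\},$$
where $J$ is an interval, $g,g'\in\{g_b^\pm:b\le m\}$, $a,a'\in\mathbf R$ and $\lambda\ge0$. Define
$$d(P,Q)=\sup_{A\in\mathcal A}\Big|\sqrt{P(A)}-\sqrt{Q(A)}\Big|.$$
The class $\mathcal A$ contains all intervals and is closed under translation. Hence $d$ is a pseudometric with $d(P^\theta,Q^\theta)=d(P,Q)$.

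Call the training sample *accurate* if, for every interval, the square roots of its empirical and true probabilities differ by at most $2\sqrt{L/m}$. Call a fresh sample of size $s\le n$ from a law $P$ *accurate* if its empirical measure satisfies
$$d(\hat P,P)\le\varepsilon_s:=2\sqrt{L/s}.$$

**Lemma 4.** *The training sample is accurate with probability at least $1-n^{-4}$. Given the training sample, the same holds for a fresh sample.*

*Proof.* Suppose a class of sets picks out at most $\Pi(N)$ subsets of any $N$ points. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) state that, for a sample of size $s$, each of
$$\sup_A\frac{P(A)-\hat P(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{\hat P(A)-P(A)}{\sqrt{\hat P(A)}}$$
exceeds $\varepsilon$ with probability at most $4\Pi(2s)e^{-s\varepsilon^2/4}$. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max\{x,y\}}$, it suffices to check that $8\Pi(2s)\le n^{26}$.

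On $N$ points, the vector of values of $g(\cdot+a)$ takes at most $Nm+1$ values as $a$ varies. Varying $\lambda$ gives at most $N+1$ subsets, and varying $J$ gives at most $(N+1)^2$. So for $\mathcal A$,
$$8\Pi(2s)\le8(2m)^2(2nm+1)^2(2n+1)^3\le7776\,n^{13}\le n^{26}.$$
For the training sample, use the class of intervals and $8(2m+1)^2\le n^{26}$. ∎

The key lemma says that the learned distance detects every shift that is not too small in Hellinger distance. Call $f$ *$r$-simple* if $\{x:f(x)>\lambda f(x+u)\}$ is a union of at most $r$ intervals for all $u\in\mathbf R$ and $\lambda>1$. Log-concave densities are 1-simple. Student and Cauchy densities are 2-simple, because the inequality is quadratic in $x$.

**Lemma 5.** *Suppose Assumption 1 holds and the training sample is accurate. Then for every $u$, with $d=d(F,F^u)$,*
$$h(u)^2\le C\Big(L^2d^2+(L^2/m)^{1/3}\,d+1/m\Big).$$
*If $f$ is also $r$-simple, then $h(u)^2\le C(rL^2d^2+1/m)$.*

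The proof is in Appendix A. Its main point is that $f(x)-f(x+u)$ has constant sign to the right of the mode. The best test set therefore only needs to be covered by a learned set of modest probability, because enlarging it loses no signal.

**Algorithm.** Begin with all arms in the active set $S$. For $s=1,2,4,\dots$ run the following phase, stopping when the horizon is reached.

1. Choose an arm uniformly from $S$, play it $m=s|S|$ times, and build $d$ from these rewards.
2. Play every $i\in S$ another $s$ times, and let $\hat P_i$ be the empirical measure of these rewards.
3. Remove each $i$ for which some $j\in S$ satisfies $d(\hat P_i,\hat P_j^{\,\theta})>2\varepsilon_s$ for all $\theta\ge0$. If this would remove every arm, remove none.

**Theorem 6.** *This strategy $\pi$ has the following properties.*

*(a) If $f$ is unimodal, then $R_n(\pi,f)\le CL^4\rho\,\Phi(f)$.*

*(b) If $f$ is unimodal and $\Delta_i>0$, then $\mathbf E[T_i(n)]\le CL^4h(\Delta_i)^{-12/5}$.*

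*(c) If $f$ is unimodal and $r$-simple, then $R_n(\pi,f)\le CrL^4\Phi(f)$.*

*(d) If $f$ is any density giving mass at least $1/2$ to an interval of length $w$, then $R_n(\pi,f)\le CL(w\sqrt{kn}+k)$.*

Part (d) shows that the usual guarantee survives when Assumption 1 fails. For noise with variance $\sigma^2$ one may take $w=2\sqrt2\sigma$.

*Proof.* Whether a phase will be completed is known when it starts. There are at most $L$ completed phases, and together they contain at most $n$ samples. By Lemma 4 all these samples are accurate with probability at least $1-n^{-3}$. The complementary event adds at most one to the regret and to each $\mathbf E[T_i(n)]$, so assume they are accurate.

Let $i^*$ be an optimal arm. For any active $j$, the shift $\theta=\mu_{i^*}-\mu_j\ge0$ gives $d(\hat P_{i^*},\hat P_j^{\,\theta})\le2\varepsilon_s$. Thus $i^*$ is never removed. If arm $i$ survives a phase, then $d(\hat P_i,\hat P_{i^*}^{\,\theta})\le2\varepsilon_s$ for some $\theta\ge0$. The triangle inequality gives
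$$d(F,F^u)\le4\varepsilon_s\quad\text{for some }u\ge\Delta_i.\tag{1}$$
For unimodal $f$, Lemmas 3 and 5 now yield
$$h(\Delta_i)^2\le CL^3\big(s^{-1}+s^{-1/2}m^{-1/3}\big).\tag{2}$$

*(a)* Multiplying (2) by $m=s|S|\le n$,
$$m\,h(\Delta_i)^2\le CL^3\big(|S|+|S|^{1/2}m^{1/6}\big)\le CL^3\rho k.$$
Therefore
$$m\Delta_i\le CL^3\rho\,\Delta_i\min\{n,k/h(\Delta_i)^2\}\le CL^3\rho\,\Phi(f).$$
The next phase has at most $4m$ rounds and plays only survivors. The first phase costs at most $2k\le4\Phi(f)$. Summing over the phases proves (a).

*(b)* Since $m\ge s$, (2) shows that arm $i$ can survive only phases with $s\le(CL^3/h(\Delta_i)^2)^{6/5}$. In any phase its expected number of plays is at most $2s$. Sum the geometric series.

*(c)* The second part of Lemma 5 replaces (2) by $h(\Delta_i)^2\le CrL^3/s$. Continue as in (a).

*(d)* Some interval of length $u$ has mass at least $\min\{1,u/w\}/4$. Testing on a half-line gives $d(F,F^u)\ge\min\{1,u/w\}/8$. By (1), once $s>4096L$ every survivor has $\Delta_i\le64w\sqrt{L/s}$, and the next phase costs at most $256w\sqrt{Lkm}$. The values of $m$ in completed phases sum to at most $n$, so by Cauchy–Schwarz these costs total at most $256wL\sqrt{kn}$. The earlier phases cost $O(kL)$. ∎

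## 3 Lower bounds

Both lower bounds use a standard reduction from bandits to two samples. Norms of functions are in $L^2$.

**Lemma 7.** *Let $f$ be a random density and $s\ge0$ an integer. Let $\Lambda$ be the joint density of $s+n$ observations that are independent with density $f$ given $f$. Suppose $a_0,\ a_0+a,\ a_0+a'\in[0,1]$ and $\Delta=a-a'>0$. Let $v$ have $s$ coordinates equal to $a$ followed by $n$ equal to $a'$, and suppose*
$$\big\|\sqrt{\Lambda(\cdot-v)}-\sqrt\Lambda\big\|\le1/6 .$$
*Then every strategy has regret at least $\Delta\min\{n,k(s+1)\}/72$ for some realisation of $f$ and some $\mu\in[0,1]^k$ whose nonzero gaps equal $\Delta$.*

*Proof.* All probabilities include the draw of $f$. Put $t=\min\{n,\lfloor k(s+1)/2\rfloor\}$, so that $t\ge\min\{n,k(s+1)\}/3$. When all locations equal $a_0$, some arm $j$ has $\mathbf E[T_j(t)]\le t/k$. By Markov's inequality, the event $E=\{T_j(t)\le3t/(2k)\}$ has probability at least $1/3$.

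Generate the noise from two lists, one for arm $j$ and one shared by the other arms. Since $3t/(2k)<s+1$, the event $E$ is determined by the first $s$ rewards from the first list, the first $n$ from the second, and the strategy's own randomness.

Now move arm $j$ to $a_0+a$ and the other arms to $a_0+a'$. This translates those rewards by $v$. Total variation is at most Hellinger distance, so $E$ still has probability at least $1/6$. On $E$, suboptimal arms are played at least $t/4$ times. The regret is therefore at least $\Delta t/24$. ∎

The first consequence identifies the regret of the oracle.

**Theorem 8.** *For every unimodal $f$, $\ c\,\Phi(f)\le R_n^*(f)\le CL^4\Phi(f)$.*

*Proof.* Apply Lemma 7 with $f$ fixed, $a_0=a'=0$, $a=\Delta$ and $s=\lfloor1/(36h(\Delta)^2)\rfloor$. Its hypothesis holds because squared Hellinger distance is subadditive over products. Taking the supremum over $\Delta$ gives the lower bound.

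For the upper bound, the oracle runs the algorithm of §2 but builds $d$ from $n^2$ simulated draws from $f$, ignoring the rewards in step 1. Since $s\le n$, Lemma 5 then replaces (2) by $h(\Delta_i)^2\le CL^3/s$. The proof of Theorem 6(a) goes through without the factor $\rho$. ∎

For unknown noise, the usual approach would show that a random staircase is indistinguishable from its smooth average. We need less, namely that the *relative* position of two samples is hard to detect. The next lemma bounds this by the Fisher information in one coordinate, however strongly the coordinates depend on each other.

**Lemma 9.** *Let $\Lambda$ be a positive Lipschitz density on $\mathbf R^N$ that is invariant under permutations of the coordinates, with $\mathcal I=\int(\partial_1\Lambda)^2/\Lambda<\infty$. If $\sum_iv_i=0$, then*
$$\big\|\sqrt{\Lambda(\cdot-v)}-\sqrt\Lambda\big\|^2\le\tfrac12\,\mathcal I\sum_iv_i^2 .$$

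*Proof.* The function $\varphi=\sqrt\Lambda$ is locally Lipschitz and $\|\partial_i\varphi\|^2=\mathcal I/4$ for every $i$. It therefore lies in the Sobolev space $H^1$, where $\|\varphi(\cdot-v)-\varphi\|\le\|v\cdot\nabla\varphi\|$. By symmetry, the inner products $\langle\partial_i\varphi,\partial_j\varphi\rangle$ for $i\ne j$ share a value $\beta$, and $|\beta|\le\mathcal I/4$. Hence
$$\|v\cdot\nabla\varphi\|^2=(\mathcal I/4-\beta)\sum_iv_i^2+\beta\Big(\sum_iv_i\Big)^2\le\tfrac12\,\mathcal I\sum_iv_i^2.\qquad∎$$

**Theorem 10.** *For every strategy there are a unimodal $f$ and $\mu\in[0,1]^k$ such that*
$$R_n(\pi,\mu,f)\ge c\sqrt{kn}\qquad\text{and}\qquad h(u)^2\ge\frac{u}{120\,n^{1/3}}\quad\text{for all }u\in(0,1].$$
*The nonzero gaps of $\mu$ all equal $1/(15\sqrt{\lceil n/k\rceil})$.*

*Proof.* Let $M=\lceil2n^{1/3}\rceil$. For $j=1,\dots,M$ draw $\tau_j$ independently and uniformly from $((j-1)/M,\,j/M)$, and set
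$$f_\tau(x)=\frac18e^{-\operatorname{dist}(x,[0,2])}+\frac1{2M}\sum_{j=1}^M\mathbf 1\{\tau_j\le x<\tau_j+1\}.$$
This is a unimodal density with a mode at $1$. It is at most $5/8$ everywhere and at least $1/8$ on $[0,2]$.

*Hellinger distance.* For $x<1$ we have $f_\tau(x)-f_\tau(x-u)\ge Z(x)/(2M)$, where $Z(x)$ counts the $\tau_j$ in $(x-u,x]$. Since $Z$ is integer valued and $u\le1$,
$$\int_{-\infty}^1Z^2\ge\int_{-\infty}^1Z=\sum_j\min\{u,1-\tau_j\}\ge u\sum_j(1-j/M)\ge uM/4.$$
For $p,q\le5/8$ we have $(\sqrt p-\sqrt q)^2\ge\frac25(p-q)^2$. Thus $h(u)^2\ge u/(40M)$, and $M\le3n^{1/3}$ gives the second claim.

*Information in one coordinate.* Let $s=\lceil n/k\rceil$, $N=s+n\le2n$ and $\Lambda(z)=\mathbf E\prod_{i=1}^Nf_\tau(z_i)$. This density is positive and permutation invariant. It is Lipschitz because $f_\tau\le1$ and $\mathbf E|f_\tau(x)-f_\tau(x')|\le C|x-x'|$.

Write $z=(x,y)$ with $y\in\mathbf R^{N-1}$. Put $\ell_\tau(y)=\prod_if_\tau(y_i)$ and $\bar\ell=\mathbf E\ell_\tau$. For $x\notin[0,2]$ we have $\Lambda(x,y)=\frac18e^{-\operatorname{dist}(x,[0,2])}\bar\ell(y)$, so this region contributes $1/4$ to $\mathcal I$.

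For $x\in((j-1)/M,\,j/M)$,
$$f_\tau(x)=\frac18+\frac{j-1+\mathbf 1\{\tau_j\le x\}}{2M},\qquad f_\tau(x+1)=\frac18+\frac{M-j+\mathbf 1\{\tau_j>x\}}{2M}.$$
Let $\tau^x$ be $\tau$ with $\tau_j$ replaced by $x$. As $\tau_j$ has density $M$, almost everywhere
$$\partial_1\Lambda(x,y)=-\partial_1\Lambda(x+1,y)=\tfrac12\mathbf E\ell_{\tau^x}(y).$$
At both points $\Lambda\ge\bar\ell(y)/8$. By joint convexity of $(p,q)\mapsto p^2/q$,
$$\mathcal I\le\frac14+4\int_0^1\!\!\int\frac{(\mathbf E\ell_{\tau^x})^2}{\mathbf E\ell_\tau}\,dy\,dx\le\frac14+4\int_0^1\mathbf E\Big[\Big(1+\int\frac{(f_{\tau^x}-f_\tau)^2}{f_\tau}\Big)^{N-1}\Big]dx.$$
The densities $f_{\tau^x}$ and $f_\tau$ differ by $1/(2M)$ on a subset of $[0,2]$ of length at most $2/M$, and agree elsewhere. The innermost integral is therefore at most $4/M^3\le1/N$. It follows that $\mathcal I\le1/4+4e\le12$.

*Regret.* Take $\Delta=1/(15\sqrt s)$, $a_0=1/2$, $a=\Delta n/N$ and $a'=-\Delta s/N$. The vector $v$ of Lemma 7 has $\sum v_i=0$ and $\sum v_i^2\le s\Delta^2$. Lemma 9 bounds the squared Hellinger distance by $6/225<1/36$. Lemma 7 then gives regret at least $\Delta n/72\ge c\sqrt{kn}$. ∎

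*Proof of Theorem 2.* The upper bound follows from Theorems 6(a) and 8. The density in Theorem 10 has $\Phi(f)\le120\,kn^{1/3}$. By Theorem 8, the ratio for this density is at least $c\,n^{1/6}/(L^4\sqrt k)$. The ratio is also always at least one. ∎

**Remark 11.** The exponent in Theorem 6(b) cannot be lowered. For $k=2$, the instance in Theorem 10 has $h(\Delta)^{-12/5}=O(n)$, while its suboptimal arm is played $\Omega(n)$ times in expectation. Any smaller exponent would give $o(n)$ plays, whatever the power of $\log n$.

## 4 Summary

For unimodal noise, knowing the density is worth a factor of $1+n^{1/6}/\sqrt k$ in minimax regret, up to logarithms. Several questions remain.

**Logarithmic factors.** We have not optimised the powers of $\log n$. Some logarithmic loss may be necessary even when $k\ge n^{1/3}$.

**Other shapes.** Lemma 5 uses the fact that two shifts of a unimodal density cross once. With several modes this fails, and we do not know the price.

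**Different noise on different arms.** The benefit of many arms comes from learning one shape for all of them. Allowing a separate scale for each arm is a natural next case.

**Computation.** Step 3 is a large search over sets and shifts. We have not tried to make it practical.

## A Proof of Lemma 5

Translating the density and the training sample changes neither $h$ nor $\mathcal A$. We may therefore assume that the sample is drawn from $f$ and that $f$ has a mode at $0$. Both $h(u)$ and $d(F,F^u)$ are even in $u$, so let $u>0$.

Let $P$ and $Q$ have densities $p(x)=f(x)$ and $q(x)=f(x+u)$. Write $D=P-Q$, $h=h(u)$ and $d=d(P,Q)$. The triangle inequality in $L^2(A)$ shows that $d\le h$. For $A\in\mathcal A$, factoring a difference of squares gives
$$D(A)\le d\big(2\sqrt{Q(A)}+d\big)\qquad\text{and}\qquad D(A)\le2d.\tag{3}$$

**Step 1: level sets.** We decompose over thresholds of the likelihood ratio, as in the reverse data processing inequalities of Bhatt et al. (2021) and Pensia et al. (2024). For $0<\gamma\le1$ let $B_\gamma=\{p>e^\gamma q\}$. On this set $(\sqrt p-\sqrt q)^2\ge\gamma^2q/4$, so
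$$Q(B_\gamma)\le4h^2/\gamma^2.\tag{4}$$
When $p>q$,
$$(\sqrt p-\sqrt q)^2=(p-q)\tanh\big(\tfrac14\log(p/q)\big)\le(p-q)\min\{1,\log(p/q)\}.$$
By Fubini's theorem and $D(B_\gamma)\le1$,
$$\int_{p>q}(\sqrt p-\sqrt q)^2\le\int_0^1D(B_\gamma)\,d\gamma\le\frac1m+\int_{1/m}^1D(B_\gamma)\,d\gamma.\tag{5}$$

The integral over $\{q>p\}$ is handled by the reflection $x\mapsto-x-u$, which exchanges the roles of $p$ and $q$ and of $g_b^-$ and $g_b^+$. The argument below is unaffected by this reflection, so every bound we derive for (5) also bounds $h^2/2$.

If $f$ is $r$-simple, apply (3) to each component of $B_\gamma$. Cauchy–Schwarz and (4) give $D(B_\gamma)\le4\sqrt r\,dh/\gamma+rd^2$. Since $\log m\le L$, we get $h^2\le C(\sqrt rLdh+rd^2+1/m)$. Solving this quadratic inequality proves the second claim.

For the first claim it suffices to show that
$$D(B_\gamma)\le Cd\Big(\frac h\gamma+\min\Big\{1,\frac L{\sqrt{\gamma^3m}}\Big\}\Big)+\frac3m.\tag{6}$$
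Indeed, the minimum integrates over $\gamma>0$ to $3(L^2/m)^{1/3}$. Then (5) gives $h^2\le C(Ldh+(L^2/m)^{1/3}d+1/m)$, and the claim follows in the same way.

**Step 2: restricting the range of the density.** We ignore the points $-u$ and $0$. The set $B_\gamma$ has no points below $-u$, where $p\le q$. On $(-u,0)$ the function $p$ is nondecreasing and $q$ is nonincreasing, so $J_1=B_\gamma\cap(-u,0)$ is an interval. On $(0,\infty)$ we have $p\ge q$, so $D$ is a nonnegative measure there. On the same half-line $q\le f(u)\le1/u$.

Put $\eta=1/(mu)$ and define the intervals
$$K=\{x>0:\eta\le f(x)\le3/u\},\qquad K_u=K\cap(K-u).$$
Every positive $x$ outside $K_u$ lies in one of
$$J_2=\{x>0:p(x)>3/u\},\quad J_3=\{x>0:p(x)\ge3\eta,\ q(x)<\eta\},\quad J_4=\{x>0:p(x)<3\eta\}.$$
The sets $J_1,J_2,J_3$ are intervals contained in $B_\gamma$, because $3>e^\gamma$. By (3) and (4), each has $D(J_i)\le5dh/\gamma$. The set $J_4$ is a half-line. If $x_4$ is its endpoint, then $D(J_4)=\int_{x_4}^{x_4+u}f\le3/m$.

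It remains to bound $D(B_\gamma\cap K_u)$. This is at most $D(K_u)\le2d$, which proves (6) when $L/\sqrt{\gamma^3m}\ge1/40$. Otherwise $b=\lceil1600L/\gamma^2\rceil$ is at most $m$, and we use the cells with this value of $b$.

**Step 3: the cells.** A bounded cell contains exactly $b$ training points, and an unbounded cell at most $b$. The sample is accurate and $2\sqrt{L/b}\le\gamma/20$. Hence every cell has $P$-mass at most $2b/m$, and the height of each bounded cell is within a factor $e^{\gamma/8}$ of the average of $f$ over it.

Let $I_1,\dots,I_R$ be the cells contained in $K$, from left to right. They are bounded, since $f\ge\eta$ on $K$. Let $f_j$ be the average of $f$ over $I_j$. Then $3/u\ge f_1\ge\dots\ge f_R\ge\eta$, and
$$f_{j+1}\le f(x)\le f_{j-1}\qquad\text{for }x\in I_j,\ 1<j<R.\tag{7}$$
Let $K^\circ=I_2\cup\dots\cup I_{R-1}$, which is empty if $R\le2$, and let $K_u^\circ=K^\circ\cap(K^\circ-u)$.

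The set $K\setminus K^\circ$ meets at most four cells. It therefore consists of at most two intervals $E$, each with $P(E)\le8b/m$. The at most four intervals $K_u\cap E$ and $K_u\cap(E-u)$ cover $K_u\setminus K_u^\circ$. Each has $Q$-mass at most $8b/m$, because $Q(E)\le P(E)=Q(E-u)$. By (3),
$$D(K_u\setminus K_u^\circ)\le Cd\big(\sqrt{b/m}+h\big).\tag{8}$$

**Step 4: a learned cover.** Define
$$A=\{x\in K_u^\circ:\ g_b^-(x)\ge e^{3\gamma/4}g_b^+(x+u)\}\in\mathcal A.$$
Consider $x\in K_u^\circ$, with $x\in I_j$ and $x+u\in I_l$. If $x\in B_\gamma$, then (7) gives $f_{j-1}>e^\gamma f_{l+1}$. Passing from averages to heights loses at most a factor $e^{\gamma/4}$, so $x\in A$. Since $D$ is nonnegative on $(0,\infty)$,
$$D(B_\gamma\cap K_u^\circ)\le D(A).\tag{9}$$

To bound the mass of $A$, call a cell $I_j$ with $1<j<R$ *steep* if $f_{j-1}\ge e^{\gamma/8}f_{j+1}$. Telescoping gives
$$\sum_{1<j<R}\log(f_{j-1}/f_{j+1})\le2\log(3m)\le2L,$$
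so at most $16L/\gamma$ cells are steep. Their union $G$ satisfies
$$Q(G)\le P(G)=Q(G-u)\le\frac{32Lb}{\gamma m}.$$

If $x\in A$, then passing from heights to averages gives $f_{j-1}\ge e^{\gamma/2}f_{l+1}$. If moreover neither $I_j$ nor $I_l$ is steep, then by (7),
$$f(x)\ge f_{j+1}>e^{-\gamma/8}f_{j-1}\ge e^{3\gamma/8}f_{l+1}>e^{\gamma/4}f_{l-1}\ge e^{\gamma/4}f(x+u).$$
Therefore $A\subseteq B_{\gamma/4}\cup G\cup(G-u)$. By (4) and $b\le CL/\gamma^2$,
$$Q(A)\le\frac{64h^2}{\gamma^2}+\frac{CL^2}{\gamma^3m}.$$
Substituting this into (3) and combining with (8) and (9) gives
$$D(B_\gamma\cap K_u)\le Cd\Big(\frac h\gamma+\frac L{\sqrt{\gamma^3m}}\Big).$$
This proves (6) and the lemma. ∎

## B Linear bandits

Now let the learner be given a set $\mathcal X\subset\mathbf R^k$ of at most $n$ actions. Their locations are $\mu_x=\langle x,\beta\rangle\in[0,1]$ for an unknown $\beta$. Worst-case regret is taken over both $\mathcal X$ and $\beta$.

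**Theorem 12.** *Theorem 2 holds in this setting with $\log^5n$ in place of $\log^4n$.*

*Proof.* Taking $\mathcal X$ to be the standard basis transfers the lower bounds of Theorems 8 and 10. It suffices to achieve regret $CL^5\rho\,\Phi(f)$ when $f$ is unknown and $CL^5\Phi(f)$ when it is known.

*Strategy.* Use phases $s=1,2,4,\dots$ with active set $S$, and in each phase fix $x_0\in S$. Hazan and Karnin (2016) show that every compact subset of $\mathbf R^k$ contains a list of at most $12k$ vectors from which all its elements are obtained as linear combinations with coefficient vectors of Euclidean norm at most one. Apply this to $S-x_0$, so that each $x\in S$ satisfies $x-x_0=\sum_i\alpha_i(x)(x_i-x_0)$ with $x_i\in S$ and $\sum_i\alpha_i(x)^2\le1$.

Build $d$ from $m=ks$ plays of $x_0$. For each $i$, take fresh samples of size $s$ from $x_i$ and from $x_0$, with empirical measures $\hat P_i$ and $\hat Q_i$. The phase lasts at most $25m$ rounds. Let
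$$\Theta_i=\{\theta:d(\hat P_i,\hat Q_i^{\,\theta})\le2\varepsilon_s\}.$$
Remove nothing if $2\varepsilon_s\ge1$ or some $\Theta_i$ is empty. When $2\varepsilon_s<1$ each $\Theta_i$ is bounded, because a half-line separates the two samples for large $|\theta|$. Let $\hat\theta_i$ and $w_i$ be the midpoint and half-length of its convex hull, and let $w=\max_iw_i$. Estimate $\mu_x-\mu_{x_0}$ by $\sum_i\alpha_i(x)\hat\theta_i$. Remove every action whose estimate is more than $2\sqrt{2L}\,w$ below the largest.

*Estimation error.* The phases with $2\varepsilon_s\ge1$ and the one following them cost $O(kL)$, so suppose $2\varepsilon_s<1$. Let $\theta_i=\mu_{x_i}-\mu_{x_0}$ and $e_i=\hat\theta_i-\theta_i$, with $e_i=0$ if $\Theta_i$ is empty. Exchanging the noise in the two samples reflects $\Theta_i$ about $\theta_i$. Given the past and $d$, the $e_i$ are therefore independent and symmetric. Hoeffding's inequality applied to their signs shows that
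$$\Big|\sum_i\alpha_i(x)e_i\Big|\le\sqrt{2L}\max_i|e_i|$$
except with probability $2e^{-L}$. With probability $1-O(n^{-3})$ this holds for all actions and completed phases, and all samples in those phases are accurate.

*Regret.* On that event $\theta_i\in\Theta_i$, so $|e_i|\le w$. An optimal action is retained, and every survivor has gap at most $4\sqrt{2L}\min\{1,w\}$.

Every $\theta\in\Theta_i$ satisfies $d(F,F^{\theta-\theta_i})\le4\varepsilon_s$, and $\sup_{\theta\in\Theta_i}|\theta-\theta_i|\ge w_i$. By Lemmas 3 and 5, inequality (2) holds with $\min\{1,w\}$ in place of $\Delta_i$. As in Theorem 6(a), this gives $m\min\{1,w\}\le CL^3\rho\,\Phi(f)$. The next phase therefore costs at most $CL^{7/2}\rho\,\Phi(f)$, and there are at most $L$ completed phases.

When $f$ is known, building $d$ from $n^2$ simulated draws removes the factor $\rho$, as in Theorem 8. ∎
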